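# Stable Oscillations in Discrete-time SIS Social Contagion Processes on Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discrete-time mean-field Susceptible-Infected-Susceptible (SIS) processes on hypergraphs have been studied through their equilibria. Under the usual bound on the sampling period $h$ the model preserves order, and neither its pairwise version nor its continuous-time version has an attracting oscillation. We ask whether a stricter bound of the same kind excludes such oscillations on hypergraphs. No such bound does. For one fixed directed hypergraph with six groups and hyperedges of order at most three, and for every $h\le 1/50$, we construct rates that give any prescribed number of exponentially stable periodic orbits, of arbitrarily long period. The rates depend on $h$, but their total at each group is at most 45. Twelve agents suffice if no agent may appear twice in a hyperedge. Conversely, for hyperedges of order at most three, almost every trajectory converges to an equilibrium once $hLd(1+\ln(L/\ell))$ is below an absolute constant. Here $L$ is the largest total rate of an agent, and $\ell$ is a lower bound for the curing rates and for the rates of a strongly connected pairwise spanning subgraph of diameter $d$.

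## 1 Introduction

A behavior or opinion often spreads through the joint influence of several people. Hypergraphs describe such influence, and they change the outcome of contagion: Iacopini et al. [2] found that a stable healthy state can coexist with a stable endemic state. Cisneros-Velarde and Bullo [3] established this bistability for the multi-group SIS model in continuous time. Liang, Cui and Liu [1] introduced the discrete-time model studied here and obtained stability conditions and domains of attraction for its equilibria. Their strongest assumption on the sampling period is $hL<1$, where $L$ is the largest total rate of an agent.

An analysis of equilibria describes typical behavior only if there are no other attractors. This is known in two neighboring models. On strongly connected graphs, the discrete-time model with $hL<1$ converges to the healthy or the endemic state (see [4]). In continuous time, the hypergraph model is cooperative and irreducible, so almost every trajectory approaches the set of equilibria by Hirsch's theorem [5]. One may therefore expect the discrete-time hypergraph model to behave likewise, at least if $hL$ is below a small constant.

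The general theory of monotone maps does not decide the matter. Typical orbits of smooth strongly monotone maps approach linearly stable periodic orbits, both topologically [6] and in measure [7]. The stable periods of a given map are bounded, and the bound survives sufficiently small perturbations [8]. Stable periods greater than one do occur in systems with suitably chosen periodic forcing [9, 10]. The SIS map, however, is an unforced cubic Euler step that can be arbitrarily close to the identity. To our knowledge, neither a stable oscillation in the order-preserving regime nor a quantitative condition for almost-everywhere convergence that covers multistable hypergraphs was known.

Our contributions are as follows.

1. For every $h\le1/50$, a fixed ring of six groups with $L\le45$ has, for suitable rates, arbitrarily many exponentially stable periodic orbits of arbitrarily long period (Theorem 1). Thus no bound on $hL$ excludes stable oscillations, even a bound that depends on the hypergraph.
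2. A condition that also involves the small rates does exclude them. It depends only logarithmically on those rates, and on the network size only through a diameter (Theorem 2).
3. The oscillations also occur on a twelve-agent hypergraph whose hyperedges consist of distinct agents (Theorem 3).

The construction locks two moving fronts to the sampling clock. Locking of a front is known in coupled map lattices [11], and exponentially small discretization effects are studied in [12]. Our proof that the locking never vanishes is in the spirit of the non-embeddability theorem of Karlin and McGregor [13]. The convergence theorem uses the interpolating vector fields of Gelfreich and Vieiro [14], which refine Neishtadt's averaging [15].

*Notations:* Vector and matrix inequalities are entrywise, and $a\ll b$ means that all of them are strict. The symbols $|w|$ and $w^\pm$ denote the entrywise absolute value and the positive and negative parts. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\rho$ for the spectral radius, $\mathbf 1$ for the all-ones vector and $\mathbb H$ for the open upper half-plane. Powers of maps are iterates. Positive constants $c,C$ may change from line to line.

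## 2 Preliminaries and Model Setup

We first recall the model and its order structure, and then introduce the hypergraph used in the construction.

### 2.1 Network model

For $n\ge2$ agents, the model of [1] is $x(t+1)=F(x(t))$ on $[0,1]^n$, where

$$F_i(x)=x_i+h\Big(-\delta_ix_i+(1-x_i)\Big(\sum_j\beta_{ij}x_j+\sum_{j,k}\beta_{ijk}x_jx_k\Big)\Big).\tag{1}$$

As in [3], an agent may represent a group, so repeated indices are allowed. Section 4 removes them. Put

$$\mathcal D=\mathsf{diag}(\delta_i),\quad \mathcal B=[\beta_{ij}],\quad L=\max_i\Big(\delta_i+\sum_j\beta_{ij}+\sum_{j,k}\beta_{ijk}\Big),\quad \varepsilon=hL.$$

**Assumption 1.** All $\delta_i$ are positive, all infection rates are nonnegative, and $\mathcal B$ is irreducible.

**Assumption 2.** $hL<1$.

These are Assumptions 2 and 3b of [1]. A *cycle* is a periodic orbit other than an equilibrium. A cycle of period $p$ through $x$ is *exponentially stable* if $\rho(DF^p(x))<1$.

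**Lemma 1.** *Under Assumptions 1 and 2, $F$ maps $[0,1]^n$ into $[0,1)^n$ and preserves order. On $[0,1]^n$,*

$$DF(x)\ge(1-\varepsilon)I+h(I-\mathsf{diag}(x))\mathcal B,\qquad \|DF(x)\|\le1+2\varepsilon,$$

$$1-F_i(x)\ge(1-\varepsilon)(1-x_i)+h\delta_i.$$

**Proof.** Let $f_i(x)$ be the inner bracket in (1), so that $0\le f_i\le L-\delta_i$. Then $F_i\ge0$ and

$$1-F_i=(1-x_i)(1-h\delta_i-hf_i)+h\delta_i.$$

Differentiating this identity gives the Jacobian bounds. ∎

### 2.2 A ring with second-order and third-order hyperedges

Consider six groups with infection levels $u_i,v_i$, where $i\in\mathbb Z/3\mathbb Z$:

$$\begin{aligned}u_i(t+1)&=G(u_i,v_i)+s(1-u_i)v_i,\\ v_i(t+1)&=(1-\eta)v_i+\kappa(1-v_i)u_{i-1},\end{aligned}\tag{2}$$

with

$$G(u,v)=u+hu\big[(1-u)(10v+25u)-9\big].$$

This is an instance of (1). Group $u_i$ has curing rate 9, pairwise rate $s/h$ and third-order rates 10 and 25. Group $v_i$ has curing rate $\eta/h$ and pairwise rate $\kappa/h$. We always take $0<s,\eta,\kappa\le h\le1/50$. Then $L\le45$, and both assumptions hold.

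Write $q=1-\eta$, $m(v)=1+h(10v-9)$, $\lambda=m(1)=1+h$, and

$$g_+(u)=G(u,1)=u+hu(1+15u-25u^2),\qquad g_-(u)=G(u,\tfrac12)=u-hu(5u-2)^2.$$

On $[0,1]^2$ we have $G_u\ge1-44h>0$ and $G_v=10hu(1-u)$.

If $v<1/2$, the iterates of $G(\cdot,v)$ tend to 0 on $[0,1]$. If $v\ge1/2$, the interval $[2/5,1]$ is invariant and is attracted to the unique fixed point $U(v)$ that it contains. We have $U(1/2)=2/5$ and $\bar u:=U(1)=(3+\sqrt{13})/10$. Also, $G_u(U(v),v)<1$ for $v>1/2$.

## 3 Analytical Results

Propositions 1 and 2 describe a wave travelling around the ring (2), and they lead to the stable cycles of Theorem 1. Proposition 3 and Theorem 2 then give a convergence condition for the general system (1).

### 3.1 Stable cycles for arbitrarily small sampling periods

The wave has two fronts. When $u_{i-1}$ rises, $v_i$ saturates, and $u_i$ grows from the small seed $s$ until it rises in turn. When $u_{i-1}$ falls, $v_i$ decays slowly, and $u_i$ collapses after $v_i$ passes $1/2$. The parameters $s$ and $\eta$ set these two delays. Each delay also depends on the position of the front between two sampling instants, and this dependence is what stabilizes the wave.

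The rising profile is the classical Koenigs parametrization

$$\phi(r)=\lim_{j\to\infty}g_+^j(\lambda^{r-j}),$$

where the limit is locally uniform. It increases from 0 to $\bar u$, satisfies $\phi(r+1)=g_+(\phi(r))$, and has $\lambda^{-r}\phi(r)\to1$ as $r\to-\infty$.

For the falling profile, define $\chi=\chi_\eta$ by

$$\chi(r)=\bar u\quad(r\le1),\qquad \chi(r+1)=G(\chi(r),q^r)\quad(r\ge0).$$

This function is continuous in $(r,\eta)$ and decreases strictly to 0 on $[1,\infty)$. Hence $\chi(T)=1/5$ defines a continuous function $T=T_\eta$.

**Lemma 2.** *As $\eta\to0$, we have $q^T\to1/2$ and $\chi(T+r)\to\psi(r)$ locally uniformly. Here $\psi$ decreases continuously from $2/5$ to $0$ and satisfies $\psi(r+1)=g_-(\psi(r))$. Moreover, there is a holomorphic function $\alpha$ on $(0,2/5)\cup(\mathbb C\setminus\mathbb R)$ with $\alpha(\psi(r))=r$ for $0\le r\le1$.*

**Proof.** See Appendix 6.2.

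The responses of the next groups to these profiles are

$$\begin{aligned}V(r)&=1-(1-2^{-3/2})\prod_{j\ge1}\big(1-\kappa\phi(r-j)\big),\\ \Xi(r)&=\sum_{j\ge1}V(r-j)\prod_{l=1}^{j-1}m(V(r-l)),\\ Z(r)&=\sum_{j\ge0}\prod_{l=1}^{j}\big(1-\kappa\psi(r-l)\big).\end{aligned}\tag{3}$$

The series converge because $0<m(2^{-3/2})<1$ and $\psi(-\infty)=2/5$. They satisfy

$$\Xi(r+1)=m(V(r))\Xi(r)+V(r),\qquad Z(r+1)=(1-\kappa\psi(r))Z(r)+1.$$

Define the *phase shifts* by the following limits over integers $j$:

$$\Gamma(r)=\lim_{j\to\infty}\big[\log_\lambda\Xi(j+r)-(j+r)\big],\qquad \Lambda(r)=\lim_{j\to\infty}\big[(j-r)-Z(j-r)\big].$$

At $+\infty$, the functions $1-V$, $1/\Xi$ and $\psi Z$ decay geometrically, and so do the increments of both brackets. Thus $\Gamma$ and $\Lambda$ are continuous and 1-periodic.

**Proposition 1.** *For every $h\in(0,1/50]$ and every sufficiently small $\kappa>0$, neither $\Gamma$ nor $\Lambda$ is constant.*

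**Proof.** See Appendix 6.3.

Let $R$ be the relabeling that replaces $(u_i,v_i)$ by $(u_{i+1},v_{i+1})$. It commutes with $F$. For an integer $M$, put $P=R\circ F^{6M}$, so that $P^3=F^{18M}$.

**Proposition 2.** *Fix $h,\kappa$ and real numbers $\bar\Gamma,\bar\Lambda$. There are a constant $c_1$ and parameters $\eta=\eta_M\sim\ln2/(6M)$ and $s=s_M=O(\lambda^{-6M})$ with the following properties. Let $S(\theta,\omega)$ be the set of states with*

$$u_0=\lambda^{\theta+c_1-M},\qquad v_2=q^{2M-\bar\Lambda-\omega},$$

$$v_0\in[1-5\eta/\kappa,1],\quad u_1\in[0,s/h],\quad |v_1-q^{8M}|\le\sqrt\eta,\quad u_2\in[2/5,1].\tag{4}$$

*For large $M$, uniformly over initial states in $S(\theta,\omega)$ with $(\theta,\omega)$ in a fixed bounded set:*

*i) The image under $P$ satisfies the constraints (4) strictly and belongs to $S(\theta',\omega')$, where*

$$\theta'=\theta+\Gamma(\theta)-\bar\Gamma+o(1),\qquad \omega'=\omega+\Lambda(\omega)-\bar\Lambda+o(1).$$

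*ii) We have $u_0(t)\ge(\lambda-o(1))u_0(0)$ for $1\le t\le6M$, and $u_2(t)\ge2/5$ for $0\le t\le3M$.*

**Proof.** See Appendix 6.4.

**Theorem 1.** *Let $0<h\le1/50$ and let $K\ge1$ be an integer. For every sufficiently large integer $M$ there are $s,\eta,\kappa\in(0,h]$ such that the system (2) has at least $K$ distinct exponentially stable cycles of least period $18M$. On each cycle, every $u_i$ takes values below $1/100$ and values at least $2/5$. The healthy state is exponentially stable as well.*

**Proof.** Choose $\kappa$ by Proposition 1. Since the phase shifts are periodic and nonconstant, there are $\bar\Gamma,\bar\Lambda$ and points $\theta_-<\theta_+<\theta_-+1$ and $\omega_-<\omega_+<\omega_-+1$ with

$$\Gamma(\theta_-)>\bar\Gamma>\Gamma(\theta_+),\qquad \Lambda(\omega_-)>\bar\Lambda>\Lambda(\omega_+).$$

For $1\le k\le K$, let $Q_k$ be the union of the sets $S(\theta,\omega)$ over $\theta\in[\theta_-,\theta_+]$ and $\omega\in[\omega_-+k,\omega_++k]$. These are disjoint boxes $[a_k,b_k]$. In them, $u_0$ increases with $\theta$ and $v_2$ increases with $\omega$. For large $M$, Proposition 2(i) gives

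$$P(a_k)\gg a_k,\qquad P(b_k)\ll b_k.\tag{5}$$

Hence $P(Q_k)\subset Q_k$. Proposition 2(ii), applied to $a_k$ and to $P(a_k)$, shows that the trajectory from $a_k$ satisfies

$$u_0(t)>\lambda^{\theta_++c_1-M}\qquad(1\le t\le9M).\tag{6}$$

By monotonicity, so does every trajectory from $Q_k$.

Now freeze $M$, $\eta$ and the boxes. The finitely many strict inequalities (5) and (6) persist for $s$ in an open interval around $s_M$. For each such $s$, the increasing sequence $P^j(a_k)$ converges to a fixed point $p_k(s)\in Q_k$ of $P$. Since $F$ is nondecreasing in $s$, so is $p_k(s)$. By Lebesgue's theorem we may choose $s$ at which all $p_k$ are differentiable. Then $p_k'\ge0$ and

$$p_k'=DP(p_k)\,p_k'+\partial_sP(p_k).$$

Along the orbit of $p_k$, all coordinates are below 1 and all $v_i$ are positive. So (2) gives $\partial_sP(p_k)\gg0$. It follows that $p_k'\gg0$ and $DP(p_k)p_k'\ll p_k'$. As $DP(p_k)$ is nonnegative, its spectral radius is below 1. The same holds for $DF^{18M}(p_k)=DP(p_k)^3$.

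Suppose that $F^t(p_k)=p_l$ with $0<t<18M$. Exchanging $k$ and $l$ if necessary, we may assume $t\le9M$, which contradicts (6). The orbits are therefore distinct and have least period $18M$.

On these orbits each $u_i$ is a time shift of $u_0$, so the amplitude claim follows from $p_k\in Q_k$. Finally, $\rho(\mathcal D^{-1}\mathcal B)^2=s\kappa/(9h\eta)<1$ for large $M$ and $s$ near $s_M$. This gives $\rho(I-h\mathcal D+h\mathcal B)<1$. ∎

**Remark 1.** Exponentially stable cycles persist under small changes of all rates, including the addition of weak hyperedges. The symmetry of the ring is therefore inessential. For the same rates, almost every trajectory of the continuous-time model approaches the set of equilibria [5]. The two models thus disagree on a set of initial states of positive measure, although $hL$ is as small as desired.

### 3.2 Convergence of almost every trajectory

For the general system (1), define $\Delta^0(x)=x$ and $\Delta^j=\Delta^{j-1}\circ F-\Delta^{j-1}$. The interpolating vector field of [14] is

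$$Y(x)=\sum_{j=1}^N\frac{(-1)^{j-1}}{j}\Delta^j(x).$$

We take $N=\lfloor1/(128\varepsilon)\rfloor-1$. Trajectories may move arbitrarily slowly, so we need an error bound relative to the local speed.

**Proposition 3.** *Under Assumption 1, if $\varepsilon\le1/256$, then on $[0,1]^n$*

$$\|F(x)-x\|\le2\|Y(x)\|,\qquad \|Y(F(x))-DF(x)Y(x)\|\le17\cdot4^{-N}\|Y(x)\|.$$

**Proof.** See Appendix 6.5.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Consider the system (1) under Assumption 1. Let $0<\ell\le\min_i\delta_i$, and suppose that the edges with $\beta_{ij}\ge\ell$ form a strongly connected graph on all agents, of diameter $d$. If*

$$hL\le\frac{c_0}{d\,(1+\ln(L/\ell))},\tag{7}$$

*then the trajectory of Lebesgue-almost every initial state converges to an equilibrium. In particular, there is no attracting cycle.*

**Proof.** Put $\tau_0=\lceil d/\varepsilon\rceil$ and $\tau=2\tau_0$. Let $k\in\{\tau,\tau+1\}$, so that $k\varepsilon\le3d$ when $c_0$ is small. We claim that on $[0,1]^n$,

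$$\|DF^k\|\le b:=e^{6d},\qquad (DF^k)_{ij}\ge a:=e^{-6d}\Big(\frac{\ell^2}{2L^2}\Big)^d\quad\text{for all }i,j.\tag{8}$$

The first bound follows from Lemma 1. That lemma also gives $1-x_i(t)\ge\ell/(2L)$ for $t\ge\tau_0$. For the second bound, take a path of length $d'\le d$ from $j$ to $i$. Traverse its edges at $d'$ of the last $\tau_0$ steps, and use diagonal entries at all other steps. There are $\binom{\tau_0}{d'}\ge\varepsilon^{-d'}$ choices. Each contributes at least $(1-\varepsilon)^k(h\ell^2/(2L))^{d'}$, which proves (8).

Let $w(t)=Y(x(t))$, $\nu=17\cdot4^{-N}$ and $\gamma=a/(4b)$. For small $c_0$ we have $\nu\le\varepsilon e^{-c/\varepsilon}$, with $c$ absolute. Proposition 3 then gives $\|w(t+1)\|\le(1+3\varepsilon)\|w(t)\|$ and

$$\|w(t+k)-DF^k(x(t))w(t)\|\le k\nu e^{9d}\|w(t)\|\le a\gamma\|w(t)\|.\tag{9}$$

The last inequality follows from (7) for a sufficiently small absolute $c_0$. By Proposition 3, the trajectory converges whenever $\sum_t\|w(t)\|<\infty$, and its limit is then an equilibrium. We distinguish two cases.

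*Case 1: at some time, $\|w^-\|\le\gamma\|w\|$ or $\|w^+\|\le\gamma\|w\|$.* The two alternatives are symmetric, so suppose that the first holds at time $t$. By (8) and (9),

$$w(t+k)\ge(a-b\gamma-a\gamma)\|w(t)\|\mathbf 1\ge0.$$

The argument can be repeated from time $t+k$. Since $\tau$ and $\tau+1$ are coprime, $w\ge0$ at all large times. The partial sums of $w(t)$ are bounded, because each sum $\sum_t\Delta^j(x(t))$ telescopes. Hence $\sum_t\|w(t)\|<\infty$.

*Case 2: both $\|w^\pm\|>\gamma\|w\|$ at all times.* With $A=DF^\tau(x(t))$ and $w=w(t)$,

$$|Aw|=A|w|-2\min(Aw^+,Aw^-)\le A|w|-2a\gamma\|w\|\mathbf 1.$$

Together with (9) and $A|w|\le b\|w\|\mathbf 1$, this gives $|w(t+\tau)|\le\mu A|w(t)|$, where $\mu=1-a\gamma/b<1$. Therefore

$$\|w(j\tau)\|\le\mu^j\,\|DF^{j\tau}(x(0))\|\,\|w(0)\|.$$

Each component of $F^t$ is nondecreasing and takes values in $[0,1]$. Each entry of $DF^t$ is thus nonnegative and has integral at most 1 over the cube. Consequently,

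$$\int_{[0,1]^n}\sum_{j\ge0}\mu^j\|DF^{j\tau}(x)\|\,dx\le\frac{n^2}{1-\mu}.$$

For almost every initial state in Case 2, it follows that $\sum_j\|w(j\tau)\|<\infty$. The one-step bound on $\|w\|$ then gives $\sum_t\|w(t)\|<\infty$. ∎

**Remark 2.** Every fixed system satisfying Assumption 1 meets (7) for small enough $h$. The rates in Theorem 1 must therefore depend on $h$. In turn, Theorem 1 shows that the dependence on $\ell$ cannot be removed from (7). An attracting cycle requires

$$L/\ell>\exp\big(c_0/(hLd)-1\big),$$

so a finely sampled network of small diameter can oscillate stably only if its rates differ by an exponentially large factor.

## 4 Extension to hyperedges with distinct agents

The hyperedges in [1] have disjoint tails and heads, whereas (2) contains the factors $u_iv_i$ and $u_i^2$ in the equation for $u_i$. To remove the repetitions, replace each $u_i$ by three agents $u_{i,j}$, with $j\in\mathbb Z/3\mathbb Z$:

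$$\begin{aligned}u_{i,j}(t+1)&=(1-9h)u_{i,j}+(1-u_{i,j})\big(sv_i+10h\,v_iu_{i,j+1}+25h\,u_{i,j+1}u_{i,j+2}\big),\\ v_i(t+1)&=(1-\eta)v_i+\frac\kappa3(1-v_i)\sum_ju_{i-1,j}.\end{aligned}\tag{10}$$

Every hyperedge now consists of distinct agents. The pairwise graph is strongly connected, and $L\le45$.

**Theorem 3.** *For the parameters of Theorem 1, the twelve-agent system (10) has at least $K$ distinct exponentially stable cycles of least period $18M$.*

**Proof.** Let $\tilde F$ be the map (10), and let $\iota$ be the linear embedding given by $u_{i,j}=u_i$. Then $\tilde F\circ\iota=\iota\circ F$, so each cycle lifts with the same least period. At a point $p$ of a stable cycle of (2), the vector $y=(I-DF^{18M}(p))^{-1}\mathbf 1$ satisfies $y\gg0$ and $DF^{18M}(p)y\ll y$. Hence $\iota y\gg0$ and

$$D\tilde F^{18M}(\iota p)\,\iota y\ll\iota y.$$

This Jacobian is nonnegative, so its spectral radius is below 1. ∎

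## 5 Conclusions

Discrete-time SIS contagion on a fixed directed hypergraph can sustain arbitrarily many stable recurrent waves, however small $hL$ is. For hyperedges of order at most three, the stronger condition (7) guarantees that equilibria describe almost every trajectory. Our construction gives no estimate of how large $M$ must be. It remains open whether the logarithm in (7) is optimal and whether fewer than six groups suffice.

## References

[1] L. Liang, S. Cui, and F. Liu, "Discrete-time SIS social contagion processes on hypergraphs," arXiv:2408.08602, 2024.

[2] I. Iacopini, G. Petri, A. Barrat, and V. Latora, "Simplicial models of social contagion," *Nat. Commun.*, vol. 10, 2019.

[3] P. Cisneros-Velarde and F. Bullo, "Multi-group SIS epidemics with simplicial and higher-order interactions," arXiv:2005.11404.

[4] F. Liu, S. Cui, X. Li, and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," arXiv:2001.07451, 2020.

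[5] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative. II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, 1985.

[6] P. Poláčik and I. Tereščák, "Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems," *Arch. Ration. Mech. Anal.*, vol. 116, 1992.

[7] Y. Wang, J. Yao, and Y. Zhang, "Prevalent behavior of smooth strongly monotone discrete-time dynamical systems," arXiv preprint, 2021.

[8] P. Hess and P. Poláčik, "Boundedness of prime periods of stable cycles and convergence to fixed points in discrete monotone dynamical systems," *SIAM J. Math. Anal.*, vol. 24, 1993.

[9] P. Takáč, "Linearly stable subharmonic orbits in strongly monotone time-periodic dynamical systems," *Proc. Amer. Math. Soc.*, vol. 115, 1992.

[10] E. N. Dancer and P. Hess, "Stable subharmonic solutions in periodic reaction-diffusion equations," *J. Differential Equations*, vol. 108, 1994.

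[11] R. Carretero-González, D. K. Arrowsmith, and F. Vivaldi, "Mode-locking in coupled map lattices," *Physica D*, vol. 103, 1997.

[12] B. Fiedler and J. Scheurle, "Discretization of homoclinic orbits, rapid forcing and 'invisible' chaos," *Mem. Amer. Math. Soc.*, vol. 119, 1996.

[13] S. Karlin and J. McGregor, "Embedding iterates of analytic functions with two fixed points into continuous groups," *Trans. Amer. Math. Soc.*, vol. 132, 1968.

[14] V. Gelfreich and A. Vieiro, "On exponentially accurate approximation of a near the identity map by an autonomous flow," arXiv:2411.03188, 2024.

[15] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984.

## 6 Appendix

In Sections 6.1–6.4, constants may depend on $h$ and $\kappa$.

### 6.1 Complex inverse branches of $g_\pm$

For $g=g_+$, put $\mathcal I=(0,\bar u)$ and $\sigma=0$. For $g=g_-$, put $\mathcal I=(0,2/5)$ and $\sigma=2/5$. In both cases, orbits in $\mathcal I$ run from $\sigma$ to the other endpoint. That endpoint has multiplier in $(0,1)$, and we denote its open complex basin of attraction by $\mathcal A$. Let $\Omega=\mathcal I\cup(\mathbb C\setminus\mathbb R)$, and let $\mathcal W$ be the component of $\Omega\cap\mathcal A$ containing $\mathcal I$.

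**Lemma 3.** *The inverse of $g|_{\mathcal I}$ extends to a univalent map $f:\Omega\to\Omega$, and $f^j\to\sigma$ locally uniformly. There are points $w_j\in\mathcal W$ converging to some $w_*\in\Omega$ such that $g^2(w_j)\in\mathcal I$ and $g^2(w_j)\to\sigma$.*

**Proof.** The cubic $g$ has negative leading coefficient, and $g'>0$ on $[0,1]$. Its critical points are therefore real, with $\pi_-<0<1<\pi_+$. The simply connected domain $\Omega$ contains no critical value, so the inverse extends univalently to it. Since $g(\mathbb R)\subset\mathbb R$ and $f'>0$ on $\mathcal I$, the map $f$ preserves each open half-plane. Also $f(\mathcal I)=\mathcal I$. The iterates of $f$ form a normal family by Montel's theorem. They converge to $\sigma$ on $\mathcal I$, and hence locally uniformly on $\Omega$.

For $g_+$, choose $p>\pi_+$ with $g(p)=\sigma$, and put $\mathcal J=(0,p)$. Then $g(\mathcal J)\subset(0,\pi_+)$, because $g(\pi_+)<\pi_+$. For $g_-$, choose $p<\pi_-$ with $g(p)=\sigma$, and put $\mathcal J=(p,2/5)$. Then $g(\mathcal J)\subset(\pi_-,2/5)$, because $g(\pi_-)>\pi_-$. On these target intervals $g$ is increasing and moves points toward the attracting endpoint of $\mathcal I$. Thus $\mathcal I\subset\mathcal J\subset\mathcal A$.

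The point $p$ lies outside $[g(\pi_-),g(\pi_+)]$, so $f|_{\mathbb H}$ extends holomorphically across $p$. Call its value there $w_*$. The only real preimage of $p$ has $g'<0$, and an inverse branch through it would exchange the half-planes. Hence $w_*\in\mathbb H$.

Take $p_j\in\mathcal J$ near $p$ with $p_j\to p$, and let $w_j$ be the values of the extension at $p_j$. Then $w_j\in\Omega\cap\mathcal A$, and $g^2(w_j)=g(p_j)$ tends to $\sigma$ within $\mathcal I$. Let $O$ be the union of the open discs centered on $\mathcal J$ and contained in $\mathcal A$. The set $f(O\cap\mathbb H)$ is a connected subset of $\Omega\cap\mathcal A$, and its closure contains $\mathcal I$ and all $w_j$. Therefore $w_j\in\mathcal W$. ∎

### 6.2 Proof of Lemma 2

We have $\chi(r)\ge2/5$ as long as $q^r\ge1/2$. For any fixed $v<1/2$, a bounded number of iterations of $G(\cdot,v)$ takes $[0,1]$ below $1/5$. Hence $q^T\to1/2$.

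Use Lemma 3 with $g=g_-$. Put $a_j=f^j(1/5)$, which increases to $2/5$. As in Lévy's formula for the Abel function, set

$$\alpha_j(w)=\frac{a_j-f^j(w)}{a_j-a_{j-1}}.$$

These functions are univalent on $\Omega$ and take the values 0 and 1 at $1/5$ and $g_-(1/5)$. By Koebe's distortion theorem and Hurwitz's theorem, a subsequence converges to a univalent function $\alpha$.

Fix $r\in[0,1]$ and $j\ge1$, and let $J=\lceil\eta^{-2/3}\rceil$. Consider the times $t=T-j-J,\dots,T-j$, at which $q^t\to1/2$ uniformly. Put

$$X(t)=\chi(t)-\chi(t+1),\qquad E(t)=\chi(t)-\chi(t+r)-rX(t),\qquad \varrho=|E|/X\le1.$$

For $u\in[1/5,\bar u]$, both $G_u$ and $G_v$ are bounded below. Thus $X(t)\ge c\eta$ and $X(t+1)\ge cX(t)$. Taylor expansion at $(\chi(t),q^t)$, together with $1-q^r=r\eta+O(\eta^2)$, gives

$$E(t+1)=G_uE(t)+O(X(t)^2),\qquad G_uX(t)\le X(t+1)-c\eta+O(X(t)^2).$$

Consequently,

$$\varrho(t+1)\le\Big(1-\frac{c\eta}{X(t+1)}\Big)\varrho(t)+CX(t),$$

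with constants independent of $j$ and with the first factor in $[0,1]$. Over the $J$ steps, $\sum X\le1$, so $\sum1/X\ge J^2$ by the Cauchy–Schwarz inequality. Therefore

$$\varrho(T-j)\le e^{-c\eta J^2}+C\big(\chi(T-j-J)-\chi(T-j)\big).$$

As $\eta\to0$, the exponential tends to zero and $\chi(T-j)\to a_j$. Also $\limsup\chi(T-j-J)\le g_-^k(1)$ for every $k$, so this upper limit is at most $2/5$.

If $w$ is a limit point of $\chi(T+r)$, then $\chi(T-j+r)\to f^j(w)$ along the same sequence. We obtain

$$|\alpha_j(w)-r|\le C(2/5-a_j).$$

Letting $j\to\infty$ along the chosen subsequence gives $\alpha(w)=r$. Thus $\chi(T+r)\to\psi(r):=\alpha^{-1}(r)$ on $[0,1]$. The recursion extends the convergence to all $r$. It is locally uniform because the functions are monotone and the limit is continuous. ∎

### 6.3 Proof of Proposition 1

For $w\in\Omega$, consider the two-sided orbit given by $u(t)=g^t(w)$ and $u(-t)=f^t(w)$ for $t\ge0$. Substitute it for the profile in (3). For $g_+$ this defines sequences $v(t),\xi(t)$, and for $g_-$ it defines a sequence $z(t)$. They obey

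$$v(t+1)=(1-\kappa u)v+\kappa u,\qquad \xi(t+1)=m(v)\xi+v,\qquad z(t+1)=(1-\kappa u)z+1.$$

By Lemma 3, $u(-t)\to\sigma$ locally uniformly, and the convergence is geometric for $g_+$. So the products and series converge locally uniformly, and each term of these sequences is holomorphic in $w\in\Omega$.

*The function $\Lambda$.* Take $g=g_-$. The increments of $t-z(t)$ are $\kappa u(t)z(t)$, which decay geometrically, locally uniformly on $\mathcal W$. Hence $H(w)=\lim(t-z(t))$ is holomorphic on $\mathcal W$. For $r\in[0,1]$,

$$H(\psi(r))+\alpha(\psi(r))=\Lambda(-r).$$

If $\Lambda$ were constant, then $H+\alpha$ would be constant on $\mathcal W$. Since $\alpha$ is holomorphic at $w_*$, the values $H(w_j)$ would be bounded.

The orbit of $w_j$ lies in $\mathcal I$ from time 2 on. Let $n_j\ge2$ be its first time with $u\le1/5$. Then $n_j\to\infty$. The values $z(2)$ are bounded in $j$, and $|z(n_j)|\le|z(2)|+5/\kappa$. For $t\ge n_j$ we have $u(t)\le(1-h)^{t-n_j}$ and $|z(t)|\le C+t-n_j$. Thus $H(w_j)=n_j+O(1)$, a contradiction.

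*The function $\Gamma$.* Take $g=g_+$. The Koenigs function $\mathcal K=\lim\lambda^jf^j$ is holomorphic on $\Omega$. It has no zeros there, because $f^j$ omits 0 and the Koenigs coordinate is injective near 0. On $\mathcal W$, we have $v(t)\to1$ geometrically and locally uniformly. Hence $A(w)=\lim\lambda^{-t}\xi(t)$ is holomorphic there, and

$$A(\phi(r))=\lambda^{\Gamma(r)}\mathcal K(\phi(r)).$$

If $\Gamma$ were constant, then $A(w_j)$ would tend to $\lambda^\Gamma\mathcal K(w_*)\ne0$.

The backward orbit of $w_*$ is absolutely summable and independent of $\kappa$. So at $w_*$ we have $v(2)\to2^{-3/2}$ as $\kappa\to0$. Fix any $\kappa\le h$ small enough that $|v(2)|<1/2$ at $w_*$, and hence at $w_j$ for large $j$.

Let $n_j\ge2$ be the first time with $u\ge1/5$ on the orbit of $w_j$. Again $n_j\to\infty$. Between times 2 and $n_j$, the value $u$ grows by a factor of at least $\lambda$ per step, so

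$$\kappa\sum_{2\le t<n_j}u(t)\le\frac{\kappa\lambda}{5h}\le\frac14.$$

During this period, $|v|\le3/4$ and $|m(v)|\le1-3h/2$. Therefore $\xi(n_j)$ is bounded. Afterwards $|v|\le1$ and $|\xi(t+1)|\le\lambda|\xi(t)|+1$. Thus $|A(w_j)|\le C\lambda^{-n_j}\to0$, a contradiction. ∎

### 6.4 Proof of Proposition 2

*Parameters.* By Lemma 2 and continuity, for large $M$ we can choose $\eta$ with $T_\eta=6M-\bar\Lambda$. Then $\eta\to0$ and $q^{6M}\to1/2$. Put $c_*=10h/(\lambda\ln\lambda)$ and

$$c_1=\frac{c_*\ln2}{6\kappa}\int_0^1\frac{d\tau}{U(2^{-(2+\tau)/6})},\qquad c_2=\frac{c_*\ln2}{6\kappa}\int_1^6\frac{d\tau}{U(\min\{1,2^{(4-\tau)/6}\})},$$

$$s=\lambda^{-6M+c_1+c_2-\bar\Gamma}.$$

To prove uniformity, it suffices to treat an arbitrary sequence of initial states along which $M\to\infty$ and $(\theta,\omega)$ converges. Inside limits, $\theta$ and $\omega$ denote their limiting values. Throughout, $0\le t\le6M$, and $j_0$ is a sufficiently large fixed integer. The symbol $\epsilon_j$ denotes bounds that are independent of $M$ and tend to zero as $j\to\infty$.

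*Elementary facts.* From (2),

$$u_i(t+1)=\big(m(v_i)u_i+sv_i\big)(1+O(u_i)),\qquad \log_\lambda m(1-y)=1-c_*y+O(y^2).\tag{11}$$

The quantity $w=u_i+s/h$ satisfies $w(t+1)\le\lambda w(1+w)$. Hence $1/w(t)\ge\lambda^{t_0-t}/w(t_0)-1/h$ for $t\ge t_0$. Using this when $\lambda^{t-t_0}w(t_0)\le h/2$, and $u_i\le1$ otherwise, we get

$$u_i(t)\le\frac2h\,\lambda^{t-t_0}\big(u_i(t_0)+s/h\big).\tag{12}$$

We also use two observations about times $t_M\to\infty$.

- **(A)** Suppose that, for every fixed $j\ge0$, we have $v_i(t_M-j)\to v\ge1/2$ and eventually $u_i(t_M-j)\ge2/5$. Then $u_i(t_M)\to U(v)$. Indeed, every limit point lies between the $j$-th iterates of $2/5$ and 1 under $G(\cdot,v)$. The same applies to $\chi$.
- **(B)** Suppose that a uniformly bounded sequence satisfies $y(t+1)=a(t)y(t)+b(t)$, with $0\le a(t)\le1-c$ for $t<t_M$. If the coefficients at $t_M-j$ converge for each fixed $j$, then $y(t_M)$ converges to the backward series formed from their limits. This follows by iterating $j$ times, since the remainder is $O((1-c)^j)$.

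*Step 1: the group $v_2$.* By (12), $u_0(t)\le C\lambda^{t-M}$. Hence

$$v_1(t)=q^tv_1(0)+O(\lambda^{t-M})\qquad(t\le M).\tag{13}$$

Since $v_1(0)\to2^{-4/3}$, we have $v_1\le1/2$ and $m(v_1)\le1-4h$ up to time $M-j_0$. Induction with (11) gives $u_1\le s/h$ up to that time. By (12), $u_1(t)\le C\lambda^{-M}$ throughout. Therefore

$$v_2(t)=q^{r_t}+O(M\lambda^{-M}),\qquad r_t=T+t-4M-\omega.\tag{14}$$

In particular, $v_2(\lfloor\tau M\rfloor)\to2^{-(2+\tau)/6}$ and $v_2(6M)=q^{8M}+O(\eta)$.

*Step 2: the fall of $u_2$.* For $t\le3M$ we have $v_2>1/2$, and so $u_2\ge2/5$. For $t\le2M$ we have $v_2\in[0.6,0.8]$. On this interval, (A) shows that after a bounded number of steps both $u_2(t)$ and $\chi(r_t)$ stay in a neighborhood of $U(v_2(t))$ where $G_u\le1-c$. By (14), their difference at time $2M$ is $O(e^{-cM})$.

Fix $\zeta>0$ and an integer $j$. We claim that for large $M$,

$$\chi(r_t+\zeta)\le u_2(t)\le\chi(r_t-\zeta)\qquad(2M\le t\le4M+j).\tag{15}$$

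By Lemma 2, the two bounding sequences stay in a compact subset of $(0,1)$, where $G_v\ge c$. Their inputs differ from $q^{r_t}$ by at least $c\zeta\eta$. By the recursion for $\chi$, they differ from $\chi(r_t)$ by at least $c\zeta\eta$ at $t=2M$, which starts the induction. At each later step, the gap between the inputs dominates both $s$ and the error in (14). Monotonicity of $G$ then continues the induction.

From (15) and Lemma 2, $u_2(4M+j)\to\psi(j-\omega)$ for each $j$, and $u_2\ge1/5$ up to time $4M-j_0$. For $t\ge4M$ we have $v_2\le1/2+o(1)$. So once $u_2\le1/100$, it satisfies $u_2(t+1)\le(1-7h/2)u_2(t)+s$. Thus

$$u_2(t)\le C(1-7h/2)^{t-4M}+\frac{2s}{7h}\qquad(t\ge4M).\tag{16}$$

Since $(1-7h/2)^{2M}\le e^{-7hM}=o(s)$, we obtain $0<u_2(6M)<s/h$.

*Step 3: the new falling phase.* The variable $z=(1-v_0)/\eta$ obeys

$$z(t+1)=(1-\eta-\kappa u_2(t))z(t)+1.$$

Hence $z\le5/\kappa$ up to time $4M-j_0$, and $z(t)\le C+t-4M$ for $t\ge4M$. By (A) and (B), $z(\lfloor\tau M\rfloor)\to1/(\kappa U(2^{-(2+\tau)/6}))$ for $0<\tau<1$. Bounded convergence gives

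$$c_*\eta\sum_{t<M}z(t)\to c_1.\tag{17}$$

By Step 2 and (B), followed by finitely many steps of the recursion, $z(4M+j)\to Z(j-\omega)$ for each $j$.

Now write $v_0(t+1)=qv_0(t)+\eta\kappa z(t)u_2(t)$. By (16), $\sum_{t\ge4M+j}z(t)u_2(t)\le\epsilon_j+o(1)$. Since $q^{-2M}$ is bounded, it follows that

$$\log_qv_0(6M)=2M-j+Z(j-\omega)+O(\epsilon_j)+o(1).$$

Letting $j\to\infty$ after $M\to\infty$ gives $v_0(6M)=q^{2M-\omega-\Lambda(\omega)+o(1)}$. This is the formula for $\omega'$. The same computation shows that $v_0(\lfloor\tau M\rfloor)\to\min\{1,2^{(4-\tau)/6}\}$, and that $v_0>1/2$ throughout.

*Step 4: the rise of $u_0$.* For $t\le3M$ we have $v_0=1-O(\eta)$. On this interval, $u_0(t+1)\ge(\lambda-O(\eta))u_0(t)$ as long as $u_0\le2/5$. In particular $u_0\ge c\lambda^{-M}$, so $s=O(u_0^2)$. Take logarithms in (11) and sum, using (17) and $u_0(t)\le C\lambda^{t-M}$. For each large fixed $j$,

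$$\log_\lambda u_0(M-j)=\theta-j+O(\lambda^{-j})+o(1).$$

By the definition of $\phi$, this implies $u_0(M+j)\to\phi(\theta+j)$ for every integer $j$. So $u_0$ increases until it passes $2/5$ at time $M+O(1)$. It then stays in $(2/5,1)$, because $v_0>1/2$. Together with Step 2, this proves (ii).

*Step 5: the new rising phase.* By (13), $v_1(M-j)=2^{-3/2}+O(\lambda^{-j})+o(1)$. Step 4 therefore gives $v_1(M+j)\to V(\theta+j)$ for every $j$. Put $\xi=u_1/s$. By Step 1, (11) and (B), we get $\xi(M+j)\to\Xi(\theta+j)$.

Fix a large $j$. For $t\ge M+j$, write $1-v_1(t)=y(t)+\eta\tilde z(t)$, where

$$\tilde z(M+j)=0,\qquad \tilde z(t+1)=(1-\eta-\kappa u_0(t))\tilde z(t)+1.$$

Since $u_0\ge2/5$ on this interval,

$$0\le\tilde z\le\frac5{2\kappa},\qquad 0\le y(t)\le(\epsilon_j+o(1))(1-2\kappa/5)^{t-M-j}.$$

Thus $1-5\eta/\kappa<v_1(6M)<1$. As in (17), facts (A) and (B) and the limit of $v_0$ from Step 3 give $c_*\eta\sum\tilde z(t)\to c_2$.

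On this interval $m(v_1)\ge1+h/2$, so $\xi$ grows geometrically and $\sum1/\xi\le\epsilon_j+o(1)$. Also $\sum u_1=o(1)$. Summing logarithms in (11) yields

$$\log_\lambda\xi(6M)=\log_\lambda\Xi(\theta+j)+5M-j-c_2+O(\epsilon_j)+o(1).$$

Letting $j\to\infty$ after $M\to\infty$, we conclude that

$$u_1(6M)=s\lambda^{5M+\theta+\Gamma(\theta)-c_2+o(1)}=\lambda^{\theta+\Gamma(\theta)-\bar\Gamma+c_1-M+o(1)}.$$

This is the formula for $\theta'$.

After relabeling, the four coordinates in (4) are $v_1(6M)$, $u_2(6M)$, $v_2(6M)$ and $u_0(6M)$. They satisfy their constraints strictly by Steps 5, 2, 1 and 4, respectively. ∎

### 6.5 Proof of Proposition 3

We follow the complex-parameter argument of [14], keeping track of $a=\|F(x)-x\|$. Let $F_\zeta=\mathrm{id}+\zeta(F-\mathrm{id})$. Define $\Delta_\zeta^j$ and $Y_\zeta$ from $F_\zeta$, with the same $N$.

Composition with $F_\zeta$ is an automorphism $\mathcal T$ of $\mathbb C[x][[\zeta]]$ that equals the identity modulo $\zeta$. Therefore $\Delta^j_\zeta=(\mathcal T-1)^jx=O(\zeta^j)$, and $\log\mathcal T$ is a derivation commuting with $\mathcal T$. The formal field $\hat Y=(\log\mathcal T)x$ thus satisfies $\hat Y\circ F_\zeta=DF_\zeta\,\hat Y$. Since $Y_\zeta=\hat Y+O(\zeta^{N+1})$,

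$$E_\zeta:=Y_\zeta\circ F_\zeta-DF_\zeta\,Y_\zeta=O(\zeta^{N+1}).$$

On the complex polydisc of radius 2, formula (1) gives $\|F-\mathrm{id}\|\le12\varepsilon$ and $\|DF-I\|\le16\varepsilon$. Let $|\zeta|=8$ and $x\in[0,1]^n$. Because $128\varepsilon(N+1)\le1$, the first $N+1$ iterates of $x$ under $F_\zeta$ stay in this polydisc. Their successive differences have norm at most

$$8a\Big(1+\frac1{N+1}\Big)^N\le8ea.$$

Hence $\|\Delta_\zeta^j\|\le2^{j-1}\cdot8ea$ for $1\le j\le N$, both at $x$ and at $F_\zeta(x)$. It follows that $\|E_\zeta(x)\|\le3\cdot2^N\cdot8ea$. The Schwarz lemma now gives, at $\zeta=1$,

$$\|\Delta^j(x)\|\le e\,4^{1-j}a,\qquad \|E_1(x)\|\le3e\,4^{-N}a.$$

The first bound implies $\|Y(x)-\Delta^1(x)\|\le ea/6\le a/2$, so $a\le2\|Y(x)\|$. The second then gives $\|E_1(x)\|\le17\cdot4^{-N}\|Y(x)\|$. ∎
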